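# Distribution-Free Relative Error Bounds for Kernel Density Estimation over All Bandwidth Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel density estimate (KDE) on $\mathbb R^d$ has small relative error, at all locations and for all bandwidth matrices at once, wherever the expected number of points in the window is large compared with a threshold $B$. The VC argument of Jiang (2017) gives $B=O(d^2\log n)$ for every distribution. We study the best distribution-free $B$ for spherically symmetric non-increasing kernels. We (1) bound it from above through the modulus of continuity of the square root of the kernel. For $d\ge2$ and $n\ge d^3$, we (2) prove lower bounds that apply to every estimator, (3) determine $B$ within a factor $O(\log^2 n)$ for every such kernel, and (4) determine it up to constants for the usual ones. In that range its order is $d^2\log n$ for the uniform kernel, $d^{3/2}\sqrt{\log n}+d\log n$ for the Epanechnikov kernel, and $d\log n$ for the Gaussian kernel.

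## 1. Introduction

When a bandwidth matrix is chosen from the data, or varies with the location, the error of the KDE has to be controlled for all matrices simultaneously. Jiang (2017) does this by writing the kernel as a mixture of indicators of ellipsoids and applying a relative VC inequality. The argument yields the following bound (see Remark 2). With probability at least $1-1/n$, for all $x$ and all $\mathbf H$,

$$|\widehat f_{\mathbf H}(x)-f_{\mathbf H}(x)|\le 2\sqrt{\frac{B\,K(0)\,f_{\mathbf H}(x)}{nh^d}}+\frac{B\,K(0)}{nh^d},\tag{1}$$

where $f_{\mathbf H}=\mathbb E\widehat f_{\mathbf H}$, $h^d=\det\mathbf H^{1/2}$ and $B=O(d^2\log n)$. Nothing is assumed about the distribution, so (1) also applies to data on a manifold. The quantity $nh^df_{\mathbf H}(x)/K(0)$ is the expected kernel-weighted number of points in the window. The relative error is small once this count is large compared with $B$.

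We ask how far $B$ can be lowered. The factor $d^2$ is the VC dimension of ellipsoids and is the same for all kernels, but the answer is not. For $d\ge 2$ and $n\ge d^3$ it is as follows, up to absolute constants.

| Kernel | Best $B$ |
|---|---|
| Uniform | $d^2\log n$ |
| Epanechnikov, triangular, cosine | $d^{3/2}\sqrt{\log n}+d\log n$ |
| Gaussian, exponential, biweight, tricube | $d\log n$ |

The middle row has a geometric explanation. When $\log n\ll d$, an ellipsoid can select about $d^2/\log n$ sites missed by the sample, each with expected count about $\log n$, and keep them at relative depth $\sqrt{\log n/d}$ below its boundary. The Epanechnikov kernel weights each site by that depth. Our upper bound shows that no distribution is worse.

## 2. Contributions and Related Works

**Uniform bounds for KDE.** Giné & Guillou (2002) and Einmahl & Mason (2005) treat fixed $d$ and scalar bandwidths. Kim et al. (2019) allow arbitrary distributions, with constants depending on $d$ and on VC characteristics. Portier (2026) proves a relative deviation inequality for VC-subgraph classes and applies it to KDE. Over all bandwidth matrices, the VC-subgraph dimension is of order $d^2$ for every kernel considered here, because the level sets are ellipsoids (Akama & Irie, 2011). Theorem 1 goes below this order for smoother kernels. To our knowledge, the last two rows of the table are new.

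**Learned metrics.** Srebro & Ben-David (2006) bound the pseudo-dimension of Gaussian kernels with arbitrary covariance by $O(d^2)$. Verma & Branson (2015) obtain additive bounds with sample complexity linear in $d$, for bounded data and metrics of bounded norm. We need relative bounds without either restriction. That smooth non-negative functions admit relative bounds, at a polylogarithmic cost, is an idea of Srebro et al. (2010).

**Techniques.** Lemma 1 combines three known devices: maximum-determinant designs (Madan et al., 2019), log-determinant updates (Davis et al., 2007), and the encoding of a function by a learner's mistakes (Floyd & Warmuth, 1995). Its budget across scales resembles the ellipsoid theorem in Talagrand (2014). Our lower bounds use the coupon-collector effect, as in Auer & Ortner (2007); see also Komlós et al. (1992).

**Scope.** Our results concern (1). Replacing $f_{\mathbf H}(x)$ by $\|f\|_\infty$ gives a bound on the stochastic error of the type in Theorem 1 of Jiang (2017). Our examples do not control $h^d\|f\|_\infty$, so we claim no optimality for that weaker form.

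## 3. Background and Setup

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $\mathcal F$ on $\mathbb R^d$, with $n\ge2$ and empirical measure $\mathcal F_n$. Write $L=\log n$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Assumption 1.** The function $k:[0,\infty)\to[0,1]$ is non-increasing, $k(0)=k(0+)=1$, and $k(t)\to0$ as $t\to\infty$.

**Definition 1.** For $x\in\mathbb R^d$ and positive definite $\mathbf H$, let
$$\widehat p(x,\mathbf H)=\frac1n\sum_{i=1}^n k\big(|\mathbf H^{-1/2}(x-X_i)|\big),\qquad p(x,\mathbf H)=\mathbb E\,\widehat p(x,\mathbf H).$$

The KDE with kernel $K(u)=K(0)k(|u|)$ is $\widehat f_{\mathbf H}=K(0)h^{-d}\,\widehat p$.

**Definition 2.** Let $B=B(k,d,n)$ be the least $b$ such that, for every $\mathcal F$, with probability at least $1-1/n$,
$$n\sup_{x,\mathbf H}\Big(\sqrt{\widehat p(x,\mathbf H)}-\sqrt{p(x,\mathbf H)}\Big)^2\le b.$$
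Let $B^*$ be the infimum of the $b$ for which some estimator $\widetilde p(\mathbf H)\ge0$ satisfies
$$n\sup_{\mathbf H}\Big(\sqrt{\widetilde p(\mathbf H)}-\sqrt{p(0,\mathbf H)}\Big)^2\le b$$
with probability at least $2/3$, whenever $\mathcal F$ has a compactly supported $C^\infty$ density.

Clearly $B^*\le B$ for $n\ge3$. Events involving these suprema are measurable after completion, since the kernel is jointly Borel in all its arguments.

**Remark 1.** Inequality (1) holds with this $B$. Conversely, if (1) holds for every $\mathcal F$ with $b$ in place of $B$, then $B\le9b$. To see this, consider separately $np\ge b$ and $np<b$.

**Remark 2.** Lemma 3 of Jiang (2017) gives $|\sqrt{\mathcal F_n(E)}-\sqrt{\mathcal F(E)}|\le16d\sqrt{L/n}$ for all ellipsoids $E$, with probability at least $1-1/n$. Integrating over the level sets of the kernel and using the triangle inequality in $L^2[0,1]$ gives $B\le256d^2L$.

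**Definition 3.** A *profile* is a function satisfying Assumption 1. For the profile $\psi(q)=\sqrt{k(\sqrt q)}$, define
$$\omega(\gamma)=\sup_{q\ge0}\,[\psi(q)-\psi(e^\gamma q)],\qquad \delta=\min\{1,\sqrt{L/d}\},\qquad \Omega=\int_0^{\sqrt L}\omega(\delta e^{-s^2})\,ds.$$

The modulus $\omega$ is non-decreasing, subadditive and at most $1$.

We use Hoeffding's inequality, the bounded differences inequality, and three further standard facts. Throughout, $\varepsilon_i$ are independent uniform signs.

- **(F1)** For a class $\mathcal C$ of VC dimension $V$ and points $z_1,\dots,z_N$, we have $\mathbb E\sup_{E\in\mathcal C}|\sum_i\varepsilon_i1_E(z_i)|\le C\sqrt{VN}$ (Boucheron et al., 2013, Chapter 13).
- **(F2)** If the $h_i$ are $\lambda$-Lipschitz with $h_i(0)=0$, then $\mathbb E\sup_{u\in U}|\sum_i\varepsilon_ih_i(u_i)|\le2\lambda\,\mathbb E\sup_{u\in U}|\sum_i\varepsilon_iu_i|$ for bounded $U$ (Ledoux & Talagrand, 1991, Theorem 4.12).
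- **(F3)** Any $N$ affine functions on $\mathbb R^\Delta$ have at most $(2N+1)^\Delta$ sign patterns, zeros included.

## 4. Uniform Approximation Bounds

Let $D=d+1$, and let $A$ range over positive semidefinite $D\times D$ matrices. The first lemma describes a truncated quadratic form at all accuracies, under a single budget for the description lengths.

**Lemma 1.** *Fix nonzero $z_1,\dots,z_N\in\mathbb R^D$ and put $v_p(A)=\min\{z_p^\top Az_p,1\}$. There is a decoding map, depending only on the points, from nonempty words over an alphabet of size $2N+1$ to $[0,1]^N$, with the following property. Every $A$ has words $W_1,W_2,\dots$ such that $W_j$ decodes to within $2^{-j}$ of $v(A)$ in the sup-norm, and*
$$\sum_{j\ge1}4^{-j}|W_j|\le44D.$$

*Proof.* The alphabet consists of the signed indices and a separator. Let $I_0=\{p:z_p^\top Az_p\le1\}$. If $I_0$ is empty, use a single separator, decoded as the all-ones vector. Otherwise work in $E=\operatorname{span}\{z_p:p\in I_0\}$ and restrict the form $A$ to $E$.

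*Normalization.* Choose a list of $2D$ indices from $I_0$, with repetitions allowed, that maximizes the determinant of $V=\sum_{\rm list}z_pz_p^\top$ on $E$.

Append any $z=z_p$ with $p\in I_0$, and put $V'=V+zz^\top$. The $2D+1$ leverages $z_{p'}^\top V'^{-1}z_{p'}$ sum to $\dim E$. Deleting a vector multiplies $\det V'$ by one minus its leverage. By maximality, $z$ has the smallest leverage, which is therefore below $1/2$. This leverage equals $\xi/(1+\xi)$ with $\xi=z^\top V^{-1}z$, so $\xi\le1$.

For $z_p\in E$ put $w_p=V^{-1/2}z_p$, and let $I=\{p:z_p\in E,\ |w_p|\le1\}$. The set $I$ is determined by the list and contains $I_0$. Outside $I$ the decoder outputs $1$, which is correct. Put $G=\mathrm{Id}+V^{1/2}AV^{1/2}$. Then
$$w_p^\top Gw_p=|w_p|^2+z_p^\top Az_p,\qquad \operatorname{tr}(G-\mathrm{Id})\le2D.$$

*Updates.* The decoder keeps a positive definite matrix $\Sigma$, initially the identity. For $p\in I$ it outputs $\widehat v_p$, the projection of $w_p^\top\Sigma w_p-|w_p|^2$ onto $[0,1]$. The potential
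$$\Phi=\operatorname{tr}(G\Sigma^{-1})-\log\det(G\Sigma^{-1})-\dim E$$
is non-negative and initially at most $2D$.

Phase $j$ uses $\gamma=2^{-j}$. While some $p$ has $|\widehat v_p-v_p|>\gamma$, record $p$ with the sign of $\widehat v_p-v_p$. Then add $\eta w_pw_p^\top$ to $\Sigma^{-1}$, where $\eta=\pm\gamma/8$ has that sign. With $a=w_p^\top Gw_p$ and $b=w_p^\top\Sigma w_p$, the potential changes by $\eta a-\log(1+\eta b)$.

If $\widehat v_p>v_p+\gamma$, then $b>a+\gamma$ and $a+\gamma\le2$. The change is at most
$$\eta a-\log(1+\eta(a+\gamma))\le-\gamma^2/8+\gamma^2/32.$$
If $\widehat v_p<v_p-\gamma$, then $b\le2$ and $a>b+\gamma$. Since $\gamma b/8\le1/4$, positive definiteness is preserved, and the change is at most
$$-\gamma(a-b)/8+(\gamma b/8)^2\le-\gamma^2/16.$$

Hence every phase ends, and the numbers $N_j$ of updates satisfy $\sum_j4^{-j}N_j\le32D$. Let $W_j$ consist of the list and the records of the first $j$ phases, each phase followed by a separator. Then
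$$\sum_j4^{-j}|W_j|\le\tfrac23D+\tfrac43\left(32D+\tfrac13\right)\le44D.$$
Words that do not arise in this way may be decoded arbitrarily. ∎

Now fix $y_1,\dots,y_n\in\mathbb R^d$, and put $z_i=(y_i,1)$ and $q_i=z_i^\top Az_i$. For each $(x,\mathbf H)$ there is an $A$ with $q_i=|\mathbf H^{-1/2}(x-y_i)|^2$ for all $i$.

**Definition 4.** For a profile $\chi$ and $1\le l<n$, let $t_l=\sup\{q:\chi(q)>l/n\}\in(0,\infty)$. Set $t_0=\infty$ and $t_n=-1$. A *$\gamma$-label* of $A$ is a vector $(l_i)\in\{0,\dots,n-1\}^n$ with
$$q_i<t_{l_i}\quad\text{and}\quad e^\gamma q_i>t_{l_i+1}\qquad\text{for all }i.$$

If $\omega_\chi$ is the modulus of $\chi$, defined as for $\psi$, then any $\gamma$-label satisfies
$$0\le\chi(q_i)-l_i/n\le\omega_\chi(\gamma)+1/n.\tag{2}$$

**Lemma 2.** *Fix the points and a profile $\chi$.*

*(a) Every $A$ has nonempty words $W_j$, $j\ge1$, over an alphabet of size at most $2n^2$, such that $(j,W_j)$ determines a $2^{-j}$-label of $A$ and $\sum_j4^{-j}|W_j|\le Cd$.*

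*(b) For $0<\gamma\le\delta$, some family of at most $\exp\{CdL/\delta^2+Cd^2\log(e\delta/\gamma)\}$ vectors contains a $\gamma$-label of every $A$.*

*(c) Some family of at most $\exp(Cd^2L)$ vectors contains, for every $A$, a vector $(l_i)$ with $0\le\chi(q_i)-l_i/n\le1/n$ for all $i$.*

*Proof.* Apply Lemma 1 to the $n(n-1)$ points $z_i/\sqrt{2t_l}$, so that $v_{il}=\min\{q_i/(2t_l),1\}$. Suppose $\widehat v$ is within $\alpha\le1/16$ of $v$. Let $l_i$ be the largest $l$ with $\widehat v_{il}<1/2-\alpha$, or $0$ if there is none. Then $q_i<t_{l_i}$, and $q_i\ge(1-4\alpha)t_{l_i+1}$ if $l_i<n-1$. Since $e^{8\alpha}(1-4\alpha)>1$, this is an $8\alpha$-label. Shifting the index of the words by three proves (a).

For (b), first use a word of accuracy between $\delta/32$ and $\delta/16$. There are at most $\exp(CdL/\delta^2)$ such words. Fix one, and consider the matrices $A$ that produce it.

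On coordinates with $\widehat v_{il}>3/4$ we have $q_i>t_l$, so these never qualify in the rule above. On the other coordinates $v_{il}<1$, so $v_{il}$ is linear in $A$. The restricted vectors lie in a space of dimension at most $\Delta=D(D+1)/2$ and have sup-norm diameter at most $\delta/8$. By comparison of volumes, they have a $\gamma/16$-net of size at most $(1+4\delta/\gamma)^\Delta$. Apply the same rule to this net.

For (c), take $l_i=\#\{1\le l<n:\chi(q_i)>l/n\}$. This vector is determined by the signs of the affine functions $A\mapsto q_i-t_l$, so (F3) applies. ∎

**Lemma 3.** *Let $T\subseteq\{1,\dots,n\}$ and $\rho_i>0$. If $h_i:[0,1]\to\mathbb R$ are $\lambda$-Lipschitz with $|h_i(0)|\le\mu$, then*
$$\mathbb E\sup_A\Big|\sum_{i\in T}\varepsilon_ih_i\big((1+q_i/\rho_i)^{-1/2}\big)\Big|\le(C\lambda\sqrt d+\mu)\sqrt{|T|}.$$

*Proof.* Let $\xi\sim N(0,A)$, and let $R$ be independent of $\xi$ with $\mathbb P(R>r)=e^{-r^2/2}$. Then
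$$(1+q_i/\rho_i)^{-1/2}=\mathbb P\big(|\langle\xi,z_i/\sqrt{\rho_i}\rangle|\le R\big).$$
So the vector of these values is an average of indicator vectors of slabs. The indicator of a slab is a difference of two indicators of halfspaces, and halfspaces have VC dimension $D+1$. Apply (F2) to $h_i-h_i(0)$, and then (F1). The constants $h_i(0)$ contribute at most $\mu\sqrt{|T|}$. ∎

## 5. KDE Bound

**Theorem 1.** *Under Assumption 1, for all $d\ge1$ and $n\ge2$,*
$$B\le C\,(d\log n+d^2\,\Omega^2).$$

**Remark 3.** If $k$ is continuous, then $\omega(0+)=0$, so $\Omega^2=o(\log n)$ for fixed $d$. Thus $\limsup_{n\to\infty}B/\log n\le Cd$ for every continuous kernel satisfying Assumption 1.

Since $B\le n$, we may assume $d\le n$. We first treat Lipschitz profiles. Direct chaining would lose logarithmic factors here, so we cut the kernel into horizontal layers.

**Lemma 4.** *Let $\chi$ be a profile that is $\Lambda$-Lipschitz as a function of $\log q$, where $1\le\Lambda\le2\sqrt n$. With probability at least $1-n^{-4}$, for all $A$,*
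$$\Big|\sum_i\varepsilon_i\chi(q_i)^2\Big|\le C\Lambda\Big(1+\sqrt{dL\textstyle\sum_i\chi(q_i)^2}\Big).$$

*Proof.* Let $\tau_j=8\Lambda2^{-j}$, and let $J$ be the first index with $\tau_J\le8/\sqrt n$. Then $1\le J\le CL$ and $\tau_J>4/n$. Define
$$g_j(u)=\min\{u,\tau_{j-1}\}^2-\min\{u,\tau_j\}^2.$$
This function vanishes for $u\le\tau_j$, takes values in $[0,3\tau_j^2]$, and is $4\tau_j$-Lipschitz. On $[0,1]$ we have $0\le u^2-\sum_{j=1}^Jg_j(u)\le64/n$.

For $j\le J$ and a word $W$, let $(l_i)$ be the vector decoded in Lemma 2(a). Put
$$T=\{i:l_i/n>\tau_j/2\},\qquad \rho_i=t_{\min\{l_i+1,\,n-1\}}.$$
Let $\widetilde q_i$ be the projection of $q_i$ onto $[\rho_i/2,\rho_i]$, and define
$$Z(j,W)=\sup_A\Big|\sum_{i\in T}\varepsilon_ig_j(\chi(\widetilde q_i))\Big|.$$

The quantity $\log\widetilde q_i$ is a $12$-Lipschitz function of $(1+q_i/\rho_i)^{-1/2}$. Lemma 3 therefore gives $\mathbb EZ(j,W)\le C\Lambda\tau_j\sqrt{d|T|}$. Changing one sign in $T$ changes $Z(j,W)$ by at most $6\tau_j^2$.

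Apply the bounded differences inequality with failure probability $n^{-4}e^{-j}(4n^2)^{-|W|}$. These probabilities sum to at most $n^{-4}$. So with probability at least $1-n^{-4}$, for all $j\le J$ and all $W$,
$$Z(j,W)\le C\tau_j\sqrt{|T|}\,\Big(\Lambda\sqrt d+\tau_j\sqrt{L|W|}\Big).\tag{3}$$

Now fix $A$, with its words $W_j$ and the resulting sets $T_j$. The error in (2) is at most $\Lambda2^{-j}+1/n\le\tau_j/2$. Hence
$$\{i:\chi(q_i)>\tau_j\}\subseteq T_j\subseteq\{i:\chi(q_i)>\tau_j/2\}.$$
The first inclusion shows that layer $j$ vanishes outside $T_j$. The second gives
$$\sum_j\tau_j^2|T_j|\le\tfrac{16}3\sum_i\chi(q_i)^2.\tag{4}$$

Next, $|\chi(\widetilde q_i)-\chi(q_i)|\le1/n$. Indeed, the label gives $t_{l_i+1}/2<q_i<t_{l_i}$, and $\chi(t_l)=l/n$ for $1\le l<n$ by continuity. So if $\widetilde q_i\ne q_i$, both values of $\chi$ lie in $[l_i/n,(l_i+1)/n]$. Replacing $q_i$ by $\widetilde q_i$ in all layers thus costs at most $\sum_j4\tau_j\le32\Lambda$.

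By (3) and the Cauchy–Schwarz inequality,
$$\Big|\sum_i\varepsilon_i\chi(q_i)^2\Big|\le C\Lambda+C\Big(\sum_j\tau_j^2|T_j|\Big)^{1/2}\Big(\Lambda^2dJ+L\sum_j\tau_j^2|W_j|\Big)^{1/2}.$$
Lemma 2(a) gives $\sum_j\tau_j^2|W_j|\le C\Lambda^2d$. Together with (4) and $J\le CL$, this proves the lemma. ∎

**Lemma 5.** *Let $B_0=dL+d^2\Omega^2$ and $S=\sum_i\psi(q_i)^2$. With probability at least $1-2n^{-4}$, for all $A$,*
$$\Big|\sum_i\varepsilon_i\psi(q_i)^2\Big|\le C\big(\sqrt{B_0S}+B_0\big).$$

*Proof.* Let $\chi(q)=\delta^{-1}\int_0^\delta\psi(e^sq)\,ds$. This profile satisfies $0\le\psi-\chi\le\omega(\delta)$ and $\omega_\chi\le\omega$. It is Lipschitz in $\log q$ with constant $\Lambda=\max\{1,\omega(\delta)/\delta\}\le2\sqrt n$.

If $\delta=1$, then $\Lambda=1$. Otherwise $\Lambda^2dL\le dL+d^2\omega(\delta)^2$, and $\omega(\delta)\le2\omega(\delta/2)\le C\Omega$. In both cases $\Lambda^2dL\le CB_0$. Lemma 4 therefore gives the required bound for $\chi^2$. It remains to treat $R_i=\psi(q_i)^2-\chi(q_i)^2$.

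Put $s_0=\sqrt{dL}/(d\delta)=\max\{1,\sqrt{L/d}\}$ and $s_r=2^rs_0$. Let $r_*$ be the first $r\ge0$ with $s_r>\sqrt L$. For $0\le r<r_*$, take $\delta e^{-s_r^2}$-labels for $\psi$ and for $\chi$ from Lemma 2(b). For $r=r_*$, take the vectors from Lemma 2(c). Call the two vectors $l$ and $l'$, and set
$$R_i^{(r)}=(l_i/n)^2-(l_i'/n)^2,\qquad R^{(-1)}=0.$$

As $A$ varies, $R^{(r)}$ takes at most $\exp(Cd^2s_r^2)$ values. By (2), $|R_i-R_i^{(r)}|\le2\psi(q_i)\eta_r$, where
$$\eta_{-1}=\omega(\delta)+\tfrac1n,\qquad\eta_r=\omega(\delta e^{-s_r^2})+\tfrac1n\quad(0\le r<r_*),\qquad\eta_{r_*}=\tfrac1n.$$
Consequently the increment $R^{(r)}-R^{(r-1)}$ has Euclidean norm at most $4\eta_{r-1}\sqrt S$.

We have $d^2s_r^2\ge4^rL$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-4}$ every possible increment at every level $r$ has inner product with $\varepsilon$ at most $Cds_r$ times its norm in absolute value. On this event,
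$$\Big|\sum_i\varepsilon_iR_i\Big|\le2+Cd\sqrt S\sum_{r=0}^{r_*}s_r\eta_{r-1}.$$

For $0\le r<r_*$,
$$s_{r+1}\,\omega(\delta e^{-s_r^2})\le4\int_{s_r/2}^{s_r}\omega(\delta e^{-s^2})\,ds,$$
and these intervals are non-overlapping subintervals of $[0,\sqrt L]$. Also $s_{r_*}\le2\sqrt L$. Hence
$$d\sum_{r=0}^{r_*}s_r\eta_{r-1}\le\Lambda\sqrt{dL}+4d\,\Omega+4d\sqrt L/n\le C\sqrt{B_0}.\qquad∎$$

*Proof of Theorem 1.* Write $S=n\widehat p$ and $\mu=np$, as functions of $(x,\mathbf H)$. Let $S'$ be the analogue of $S$ for an independent sample.

For fixed $(x,\mathbf H)$ we have $\operatorname{Var}S'\le\mu$, so $\mathbb E(\sqrt{S'}-\sqrt\mu)^2\le1$. Thus $|\sqrt{S'}-\sqrt\mu|\le2$ with probability at least $3/4$. Conditioning on the first sample gives
$$\mathbb P\big(\sup|\sqrt S-\sqrt\mu|>u+2\big)\le\tfrac43\,\mathbb P\big(\sup|\sqrt S-\sqrt{S'}|>u\big).$$

Swap the $i$th points of the two samples according to $\varepsilon_i$. This preserves their joint law and the sum $S+S'$. Applying Lemma 5 to each sample shows that, with probability at least $1-4n^{-4}$,
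$$|S-S'|\le C\big(\sqrt{B_0(S+S')}+B_0\big)\quad\text{for all }(x,\mathbf H).$$
On this event,
$$|\sqrt S-\sqrt{S'}|\le\min\Big\{\sqrt{S+S'},\ \frac{|S-S'|}{\sqrt{S+S'}}\Big\}\le C\sqrt{B_0}.$$
Since $\frac{16}3n^{-4}\le1/n$, the theorem follows. ∎

## 6. Lower Bounds

**Theorem 2.** *Let Assumption 1 hold, and let $d\ge2$ and $n\ge d^3$. Then*
$$B^*\ge c\,\big(d\log n+d^2\,\omega(d^{-1/2})^2\big).$$
*If in addition $k(t)=0$ for $t>1$, then*
$$B^*\ge c\,d^2\big(k(e^{-\delta/4})+k(1-)\log n\big).$$

The proof has a geometric part and a statistical part.

**Definition 5.** An *$(m,M,\gamma)$-configuration* consists of $m$ disjoint groups of $M+1$ points in $\mathbb R^d$ with the following property. For every $q_0>0$ and every choice $\theta$ of one point from each group, some $\mathbf H_\theta$ satisfies $y^\top\mathbf H_\theta^{-1}y<q_0$ at the chosen points and $y^\top\mathbf H_\theta^{-1}y>e^\gamma q_0$ at all the others.

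**Lemma 6.** *Let $d\ge2$ and $\ell=\lfloor d/2\rfloor$.*

*(a) An $(\ell,M,\gamma)$-configuration exists for all $M$ and $\gamma$.*

*(b) Suppose that $d\ge2b$ and that $\mathbb R^b$ contains $M+1$ unit vectors with pairwise inner products at most $1-\alpha$, where $0<\alpha\le1$. Then there is a configuration with $d^2/(12b)\le m\le d^2$ and $\gamma=\alpha\sqrt{b/(2d)}$.*

*Proof.* It suffices to find, for each $\theta$, a positive semidefinite form $Q$ whose minimum over the unchosen points exceeds $e^\gamma$ times its maximum over the chosen ones. We then rescale $Q$ and add a small multiple of the identity.

(a) Work in $\mathbb R\times\mathbb R^\ell$. Group $j$ consists of the points $(u,e_j)$ with $u\in\{0,\dots,M\}$. The form $Q(y,y')=(y-\sum_jy'_j\theta_j)^2$ vanishes at the chosen points and is positive at the others.

(b) Let $r=\lfloor d/(2b)\rfloor$ and work in $(\mathbb R^b)^r\times\mathbb R^\ell$. There are $m=r\ell$ groups, indexed by $a\le r$ and $j\le\ell$. Group $(a,j)$ consists of the points $(u^{(a)},e_j)$. Here $u$ runs over the given unit vectors, and $u^{(a)}$ equals $u$ in block $a$ and zero in the other blocks.

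Given choices $\theta_{aj}$, define
$$c_j=r^{-1/2}(\theta_{1j},\dots,\theta_{rj}),\qquad Q(y,y')=\Big|y-\sum_jy'_jc_j\Big|^2.$$
Each $c_j$ is a unit vector, so
$$Q(u^{(a)},e_j)=2-2\langle u,\theta_{aj}\rangle/\sqrt r.$$
This equals $Q_0=2-2/\sqrt r$ at the chosen points. At the others it is at least
$$Q_0+2\alpha/\sqrt r>(1+\alpha/\sqrt r)\,Q_0\ge e^{\alpha/(2\sqrt r)}Q_0.$$
Finally, $\alpha/(2\sqrt r)\ge\gamma$. ∎

**Lemma 7.** *Suppose an $(m,M,\gamma)$-configuration exists, and let $w>0$ satisfy $Me^{-2w}\ge300$ and $mMw\le n$. For $q_0>0$, put $\kappa_1=\psi(q_0)^2$ and $\kappa_2=\psi(e^\gamma q_0)^2$. If $\kappa_1>\kappa_2$, then*
$$B^*\ge\frac{wm\,(\kappa_1-\kappa_2)^2}{64\,(M\kappa_2+2\kappa_1)}.$$

*Proof.* There are finitely many $\theta$, and the inequalities in Definition 5 are strict. So they persist on small disjoint balls around the points. Add one more ball, so far away that $k(|\mathbf H_\theta^{-1/2}y|)\le wm\kappa_1/n$ on it for all $\theta$. Fix a smooth probability density supported in each ball.

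Let $\mathcal F_\theta$ give mass zero to the balls chosen by $\theta$, mass $w/n$ to each other ball of the configuration, and the remaining mass to the far ball. Write $p_\theta$ for the corresponding $p$.

Draw $\theta$ uniformly, and draw the sample from $\mathcal F_\theta$. The posterior is uniform on the choices consisting of empty balls. Let $\theta'$ be a conditionally independent draw from this posterior. In a given group, $\theta'$ agrees with $\theta$ with probability $\mathbb E[1/(1+Z)]$, where $Z$ counts the empty balls of positive mass in that group.

We have $\mathbb EZ=M(1-w/n)^n\ge Me^{-2w}\ge300$. The indicators of emptiness are negatively correlated, so $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives
$$\mathbb E\frac1{1+Z}\le\mathbb P(Z\le\mathbb EZ/2)+\frac2{\mathbb EZ}\le\frac6{\mathbb EZ}\le\frac1{50}.$$
By Markov's inequality, $\theta$ and $\theta'$ differ in at least $m/2$ groups with probability at least $24/25$. On that event,
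$$p_\theta(0,\mathbf H_\theta)\le\frac{wm}n(M\kappa_2+\kappa_1),\qquad p_{\theta'}(0,\mathbf H_\theta)-p_\theta(0,\mathbf H_\theta)\ge\frac{wm}{2n}(\kappa_1-\kappa_2).$$
It follows that
$$\sqrt{p_{\theta'}(0,\mathbf H_\theta)}-\sqrt{p_\theta(0,\mathbf H_\theta)}\ge\sqrt{\frac{wm}n}\;\frac{\kappa_1-\kappa_2}{4\sqrt{M\kappa_2+2\kappa_1}}.$$

Any estimator errs by at least half this amount for one of $\theta,\theta'$. The two are exchangeable given the sample. So an error of this size occurs for the true $\theta$ with probability at least $12/25>1/3$, on average over $\theta$ and hence for some $\theta$. ∎

*Proof of Theorem 2.* We use two parameter choices:
$$\text{(I)}\ \ M=1000\lceil n^{1/4}\rceil,\ w=10^{-4}L;\qquad\qquad\text{(II)}\ \ M=1000,\ w=10^{-3}.$$
Both satisfy the conditions of Lemma 7 whenever $m\le d^2$, because $d^2\le n^{2/3}$ and $L\le5n^{1/12}$.

*The term $dL$.* Use Lemma 6(a) with (I). Choose $q_0$ so that $\kappa_1\ge1/2$, and then $\gamma$ so that $\kappa_2\le1/(4M)$. Lemma 7 gives $B^*\ge cdL$.

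For the other terms we use Lemma 6(b). Two independent uniform vectors in $\{\pm b^{-1/2}\}^b$ have inner product above $1/2$ with probability at most $e^{-b/8}$. By a union bound, we can therefore take
$$\alpha=1/2,\qquad b=\lceil16\log(M+1)\rceil.\tag{5}$$
In each case below, if $d<2b$ then the term in question is $O(dL)$ and is already covered. So assume $d\ge2b$.

*The term $d^2\omega(d^{-1/2})^2$.* Use (II) and (5). Then $b=111$, $m\ge cd^2$ and $\gamma\ge d^{-1/2}$. Since
$$\frac{(\kappa_1-\kappa_2)^2}{M\kappa_2+2\kappa_1}\ge\frac{(\sqrt{\kappa_1}-\sqrt{\kappa_2})^2}{M+2},$$
the bound follows on taking the supremum over $q_0$.

Now suppose $k$ vanishes beyond $1$. In the two remaining cases, the unchosen balls lie in $\{y^\top\mathbf H_\theta^{-1}y>1\}$. The proof of Lemma 7 then applies with $\kappa_2=0$ and gives $B^*\ge cwm\kappa_1$.

*The term $d^2k(e^{-\delta/4})$.* Use (I) and (5). Then $4L\le b\le CL$, so $wm\ge cd^2$ and $\gamma\ge\delta/2$. Take $q_0=e^{-\delta/2}$, for which $\kappa_1=k(e^{-\delta/4})$.

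*The term $d^2k(1-)L$.* Use (I) with $b=2$ and $M+1$ distinct points on the unit circle. Then $wm\ge cd^2L$ and $\gamma>0$. Take $q_0=e^{-\gamma}$, for which $\kappa_1\ge k(1-)$. ∎

**Remark 4.** When the kernel vanishes on the unchosen balls and on the far ball, $\mathbf H_{\theta'}$ sees no sample point at all. For the Epanechnikov kernel and $d\ge2$, $n\ge d^3$, there is therefore a smooth density with the following property. With probability at least $24/25$, some $\mathbf H$ has $\widehat f_{\mathbf H}(0)=0$, although the expected count in its window is at least $c(d^{3/2}\sqrt L+dL)$.

## 7. Rates for Specific Kernels

**Theorem 3.** *Let $d\ge2$ and $n\ge d^3$.*

*(a) For every $k$ satisfying Assumption 1,*
$$c\big(dL+d^2\omega(d^{-1/2})^2\big)\le B^*\le B\le C\big(dL+d^2\omega(d^{-1/2})^2L^2\big).$$

*(b) For $k(t)=(1-t^2)_+^s$ with $0<s\le2$, both $B$ and $B^*$ are of order*
$$d\log n+d^{\,2-s/2}(\log n)^{s/2},$$
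*with constants depending only on $s$.*

*(c) For the kernels in the table of Section 1, both $B$ and $B^*$ have the order shown there.*

*Proof.* (a) By subadditivity, $\Omega\le\sqrt L\,\omega(\delta)\le\sqrt L\,(1+\sqrt L)\,\omega(d^{-1/2})$. Apply Theorems 1 and 2.

(b) Here $\psi(q)=(1-q)_+^{s/2}$, so $\omega(\gamma)\le\gamma^{s/2}$ and $\Omega^2\le C_s\delta^s$. Also $k(e^{-\delta/4})\ge(\delta/3)^s$. Both quantities are thus of order $dL+d^2\delta^s$. If $L\le d$, then $d^2\delta^s=d^{2-s/2}L^{s/2}$. If $L>d$, both of these expressions are at most $dL$.

(c) For the uniform kernel, $\Omega^2=L$ and $k(1-)=1$.

On $[0,1]$, the Epanechnikov, triangular and cosine kernels are $1-t^2$, $1-t$ and $\cos(\pi t/2)$. Each is Lipschitz in $\log t$, so $\omega(\gamma)\le C\sqrt\gamma$. Each is also at least $1-t$. The argument of (b) applies with $s=1$.

The remaining kernels are $e^{-t^2/2}$, $e^{-t}$, $(1-t^2)_+^2$ and $(1-t^3)_+^3$. For each, $\sqrt k$ is Lipschitz in $\log t$. Hence $d^2\Omega^2\le Cd^2\delta^2\le CdL$, which matches the first bound of Theorem 2. ∎

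**Remark 5.** For $d\ge 2$ and $n\ge d^3$, the uniform kernel shows that the order $d\sqrt{\log n/n}$ in Lemma 3 of Jiang (2017) cannot be improved. For smoother kernels, the loss comes from bounding each level set separately. For the kernels in (b) and (c), no estimator of $f_{\mathbf H}$ has a better threshold than the KDE by more than a constant factor. For general kernels, we have not closed the gap of $\log^2n$ in (a).
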